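# How Often Can an Optimal Recommender Change Its Mind about a User?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Rec-APC model of Keinan and Ben-Porat, a recommender serves an anonymous user who leaves at the first dislike, and each like updates a posterior over $n$ user types. We ask how many times an optimal policy can make this posterior move by a fixed distance. For every fixed $n\ge3$, the worst case over $T$ rounds is $\Theta\big(\log H+(\log^*T)^{n-2}\big)$. Here all like probabilities are at most $1-1/H$, with $2\le H\le T$, and $\log^*$ is the iterated logarithm. The upper bound needs no separation assumption and does not depend on the prior or the number of categories. For instances with separator at least $c$, the same law holds over the entire session, with $1/c$ in place of $T$. In our lower bounds, the recommender alternates between near-certainty in one type and near-certainty in another.

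## 1 Introduction

A recommender system (RS) that cannot identify its users must form an opinion about each of them within a single session. Keinan and Ben-Porat [1] model this situation with a known prior over user types and a user who stays only while she likes what she sees. A policy then determines a single sequence of posteriors, its *belief walk*. They prove that optimal policies eventually settle on one category in well-separated instances.

Much less is known about the walk before it settles. The convergence proof in [1] must allow for a walk that concentrates on one type and later on another. In the experiments of [1], certainty almost always grows monotonically, but occasionally a walk first recedes from its eventual limit. How erratic can an optimal walk be? Can an RS be 99% sure of one type, then of a second, then of the first again, arbitrarily many times?

### 1.1 Our contribution

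We determine the worst-case number of such changes of mind up to a constant factor. Let $p_{\max}$ be the largest like probability, and call $H=1/(1-p_{\max})$ the *patience* of the instance.

**Theorem 1** (Informal statement of Theorem 5). *With a fixed number $n\ge3$ of types, the worst-case number of large swings of an optimal belief walk within $T\ge H$ rounds is $\Theta\big(\log H+(\log^*T)^{n-2}\big)$.*

The result has three parts. The first is the upper bound. An optimal walk recedes, in relative entropy, from every belief it has held, up to a total allowance of $\ln H$. A charging argument shows that this allowance contributes only additively.

The second is a construction that attains the iterated-logarithm term. We prove that a broad family of curves in the simplex can be traced by optimal policies. We then use unlikely types as nested clocks, each of which multiplies the number of reversals by a factor of order $\log^*T$.

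The third is a construction that attains $\log H$ using a rare and very patient type. This term is caused by planning: for the myopic policy, the worst case is $\Theta((\log^*T)^{n-2})$ regardless of $H$. With two types, both effects disappear and the number of swings is bounded.

### 1.2 Related work

**Movement of Bayesian beliefs.** Martingale arguments show that many large changes of mind are improbable [4, 5, 6]. They do not bound our quantity, because the belief walk is a single branch of the posterior martingale. Under a suboptimal policy it can swing in every round (Example 1).

**Trajectories of convex optimization.** Euclidean steepest-descent curves of convex functions have length bounded in terms of their diameter and the dimension [7, 8]. Our monotonicity of relative entropy is an approximate, time-reversed analogue of a standard property of Bregman proximal methods [9]. Constructing a convex function from prescribed trajectories or level sets is also a known idea [10, 11], and Proposition 3 is a quantitative counterpart for optimal policies.

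**Planning until the first failure.** With independent arms, staying with a single arm is optimal [3]. With two types and two categories, Ben-Porat et al. [2] show that some optimal policy switches at most once. The closest work is [1], whose Corollary 1 bounds the number of $\delta$-unconcentrated beliefs by $O_\delta(c^{-3})$, where $c$ is the separator. That approach limits alternation to a polynomial in $1/c$ and gives nothing when $c=0$. We use its observation that the optimal value increases along the walk (Lemma 1).

## 2 Problem Definition

### 2.1 The Model

An instance $\langle M,K,q,P\rangle$ consists of types $M=\{1,\dots,n\}$, a finite set $K$ of categories, a strictly positive prior $q\in\Delta(M)$, and like probabilities $P(k,m)$. We assume $0<p_{\max}<1$. A policy is a sequence $\pi\in K^{\mathbb N}$, and its value at a belief $b$ is
$$V^\pi(b)=\sum_m b(m)\sum_{t\ge1}\prod_{j\le t}P(\pi_j,m)\in[0,H-1].$$
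The maximum $V^\star(b)$ is attained by compactness. Write
$$p_k(b)=\sum_m b(m)P(k,m),\qquad \tau(b,k)(m)=\frac{b(m)P(k,m)}{p_k(b)}.$$
Then $V^\star(b)=\max_k p_k(b)\big(1+V^\star(\tau(b,k))\big)$. The belief walk of $\pi$ is given by $b_1=q$ and $b_{t+1}=\tau(b_t,\pi_t)$. A *myopic* policy maximizes $p_k(b_t)$ in every round.

Following [1], a belief $b$ is *$(\eta,m)$-concentrated* if $b(m)>1-\eta$. The *separator* $c$ is the minimum of three quantities: the smallest gap between two entries in a row of $P$, the smallest gap between the top two entries in a column, and $1-p_{\max}$. An instance is *well-separated* if $c>0$.

### 2.2 Swings and Reversals

**Definition 1** (Swings). For $\delta\in(0,2)$ and an interval $I$ of rounds, $N_\delta(I)$ is the supremum of all $N$ for which there are rounds $t_0<\dots<t_N$ in $I$ with $\|b_{t_i}-b_{t_{i-1}}\|_1\ge\delta$ for every $i$.

**Definition 2** (Reversals). For $\eta\in(0,\frac12)$, a walk makes $N$ *$\eta$-reversals* if there are rounds $t_0<\dots<t_N$ at which it is alternately $(\eta,1)$-concentrated and $(\eta,2)$-concentrated.

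Every $\eta$-reversal is a swing of size at least $2-4\eta$. We prove upper bounds for swings and lower bounds for reversals.

**Example 1.** Let $P$ have rows $(x^2/2,\,1/2)$ and $(1/2,\,x^2/2)$, with $q\propto(1,x)$ and $0<x\le\eta$. Alternating between the two categories produces an $\eta$-reversal in every round. Any nontrivial bound must therefore use the way the policy is chosen.

**Useful notation.** We write $\log^*x$ for the number of applications of $\ln$ needed to bring $x$ to at most $1$. Unless stated otherwise, implied constants depend only on $n$, $\delta$ and $\eta$.

## 3 Warm-Up: Optimal Walks Recede from Their Past

Fix an optimal policy $\pi$, and put $V_t=V^\star(b_t)$ and $p_t=p_{\pi_t}(b_t)$. If the tail of $\pi$ from round $t$ is optimal and $V_t>0$, then $p_t>0$, the next tail is optimal, and $V_t=p_t(1+V_{t+1})$. We have $V_1>0$, so the next lemma extends these facts to all rounds. It is essentially contained in the proof of [1, Proposition 4].

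**Lemma 1.** *Let $X=P(\pi_t,m)$ with $m\sim b_t$. Then $V_{t+1}-V_t\ge \operatorname{Var}(X)/p_t$.*

**Proof of Lemma 1.** Write $p=p_t$. Repeating $\pi_t$ forever is feasible, so
$$V_t\ge\mathbb E\frac{X}{1-X}=\frac p{1-p}+\mathbb E\frac{(X-p)^2}{(1-p)^2(1-X)}\ge\frac p{1-p}+\frac{\operatorname{Var}(X)}{1-p}.$$
Substitute this into $V_{t+1}-V_t=\frac{1-p}{p}\big(V_t-\frac p{1-p}\big)$. ∎

For $s\le t$, define the *allowance*
$$\sigma(s,t)=\ln\frac{1+V_t}{1+V_s}\in[0,\ln H].$$
It is additive over consecutive intervals. Our main tool tests the current category against an *earlier* belief.

**Proposition 1.** *Let $R_t(m)=P(\pi_t,m)(1+V_t)/V_t$. Then*
$$b_{t+1}(m)=b_t(m)R_t(m)e^{\sigma(t,t+1)},\qquad\text{and}\qquad \sum_m b_s(m)R_t(m)\le1\ \text{ for all } s\le t.\tag{1}$$

**Proof of Proposition 1.** The identity is Bayes' rule with $p_t=V_t/(1+V_{t+1})$. For the inequality, let $x=p_{\pi_t}(b_s)$. By Jensen's inequality, repeating $\pi_t$ from $b_s$ earns at least $x/(1-x)$. Hence $x/(1-x)\le V_s\le V_t$, which gives $x\le V_t/(1+V_t)$. ∎

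**Remark 1.** A myopic walk satisfies (1) with $\sigma\equiv0$ and $R_t(m)=P(\pi_t,m)/p_t$. Indeed, $p_{t+1}\ge p_{\pi_t}(b_{t+1})=\mathbb EX^2/\mathbb EX\ge p_t$, and so $p_{\pi_t}(b_s)\le p_s\le p_t$.

Since $\ln x\le x-1$, (1) implies that $\mathrm{KL}(b_s\|b_t)+\sigma(s,t)$ is nondecreasing in $t\ge s$. This suggests where the iterated logarithm comes from. Suppose there are three types, the third is unlikely, and the walk leaves $b_s$ and comes back close to it without spending allowance. The divergence must remain large, and only the third coordinate can keep it so. Thus $b_s(3)\ln\frac{b_s(3)}{b_t(3)}\gtrsim1$, and each round trip exponentiates $1/b(3)$. The next section makes this intuition precise.

## 4 Optimal Belief Walks Rarely Swing

Subsections 4.1 and 4.2 analyze a fixed interval $I$ of $T$ rounds. They use only (1) and the fact that $\sigma$ is nonnegative and additive. Subsection 4.3 passes to the entire session.

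### 4.1 Preliminaries: Levels and Returns

Put $\alpha=\delta^2/128$ and $\varepsilon=\alpha/n$. Define thresholds
$$\theta_0=1,\qquad\theta_{\ell+1}=\theta_\ell\, e^{-\varepsilon/\theta_\ell},$$
and let $\Lambda$ be the first index with $\theta_\Lambda\le\varepsilon/T$. The numbers $x_\ell=\varepsilon/\theta_\ell$ satisfy $x_{\ell+1}=x_\ell e^{x_\ell}$ and exceed $1$ after $O(1)$ steps. Therefore $\Lambda\le\log^*T+O(1)$.

A number in $(\theta_{\ell+1},\theta_\ell]$ with $\ell<\Lambda$ has *level* $\ell$, and a number in $[0,\theta_\Lambda]$ has level $\Lambda$. Let $h_t(m)$ be the level of $b_t(m)$. We compare level vectors coordinatewise. The next lemma limits how far the walk can stray before it returns to its former levels.

**Lemma 2.** *Let $s\le r\le t$ be rounds in $I$ with $h_t\le h_s$. Then:*

*(a) $\frac14\|b_r-b_s\|_1^2\le\sigma(s,t)+4\alpha$.*

*(b) For every $m$, $h_r(m)\le h_s(m)+g(\sigma(s,t))$, where $g(x)=2+\frac1\varepsilon\ln\frac{x+2}{\varepsilon}$.*

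**Proof of Lemma 2.** Let $S=\{m:h_s(m)<\Lambda\}$, so that $b_s(S)\ge1-\alpha/T$. If $m\in S$ and $h_s(m)=\ell$, then $b_s(m)\le\theta_\ell$ and $b_t(m)>\theta_{\ell+1}$. In particular, $m$ has positive probability throughout $[s,t]$. Define
$$D(j)=\sum_{m\in S}b_s(m)\ln\frac{b_s(m)}{b_j(m)}.$$
Each term of $D(t)$ is at most $\theta_\ell\ln(\theta_\ell/\theta_{\ell+1})=\varepsilon$, so $D(t)\le\alpha$. For $s\le j<t$, (1) gives
$$D(j)-D(j+1)\le\sum_{m\in S}b_s(m)\big(R_j(m)-1\big)+\sigma(j,j+1)\le\frac\alpha T+\sigma(j,j+1).$$
Summing from $r$ to $t-1$ yields
$$D(r)\le\sigma(s,t)+2\alpha.\tag{2}$$

For (a), the inequality $u\ln(u/v)\ge2u-2\sqrt{uv}$ and Cauchy–Schwarz give
$$D(r)\ge\sum_{m\in M}\Big(\sqrt{b_s(m)}-\sqrt{b_r(m)}\Big)^2-2\alpha\ge\tfrac14\|b_r-b_s\|_1^2-2\alpha.$$

For (b), the term of $D(r)$ indexed by any $m'$ is at least $-b_r(m')$. By (2), every term is therefore at most $\sigma(s,t)+2$. Suppose $h_s(m)=\ell$ and $h_r(m)=\ell+i$ with $i\ge2$. Then $m\in S$, and its term is at least
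$$\theta_{\ell+1}\ln\frac{\theta_{\ell+i-1}}{\theta_{\ell+i}}=\varepsilon\,\frac{\theta_{\ell+1}}{\theta_{\ell+i-1}}\ge\varepsilon e^{\varepsilon(i-2)}.$$
Comparing the two estimates gives $i\le g(\sigma(s,t))$. ∎

### 4.2 Counting Swings in an Interval

**Proposition 2.** *Let $n\ge2$, and let $\sigma$ be the allowance between the first and last rounds of $I$. Then $N_\delta(I)=O\big(\sigma+(1+\log^*T)^{n-2}\big)$.*

The pigeonhole principle alone would give the product of these two terms. To obtain their sum, we show that few returns can share the same allowance.

**Proof of Proposition 2.** Let $t_0<\dots<t_N$ be as in Definition 1.

*Step 1: Selecting rounds with two likely types.* Put $\delta'=\delta/8<\frac14$. Call a round *mixed* if its belief is not $(\delta',m)$-concentrated for any $m$. Call a step $t\to t+1$ a *jump to $m$* if $b_{t+1}$ is $(\delta',m)$-concentrated and $b_t$ is $(\delta',m')$-concentrated for some $m'\ne m$.

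At any jump to $m$ other than the first, some $s\le t$ has $b_s(m)>\frac34$, so $R_t(m)\le\frac43$ by (1). Since $b_{t+1}(m)\ge3b_t(m)$, we get $\sigma(t,t+1)\ge\ln\frac94>\frac12$. Thus $I$ contains at most $n+2\sigma$ jumps.

Two beliefs concentrated on the same type are less than $\delta$ apart. Hence each interval $[t_{i-1},t_i]$ contains a jump or a mixed round. Among the intervals that contain a mixed round, keep every other one, and pick a mixed round in each. We obtain mixed rounds $s_1<\dots<s_J$ with
$$J\ge(N-n-2\sigma)/2.$$
Each $[s_i,s_{i+1}]$ contains an entire swing, and hence a round $r$ with $\|b_r-b_{s_i}\|_1\ge\delta/2$. It remains to bound $J$.

*Step 2: Rounds without a return.* Write $h^i=h_{s_i}$. Let $i^+$ be the least $j>i$ with $h^j\le h^i$, if there is one. The indices without an $i^+$ have pairwise distinct level vectors. A mixed belief has two coordinates of size at least $\delta'/n$, and these have level $O(1)$. So there are $O((1+\Lambda)^{n-2})$ such indices.

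*Step 3: Rounds with a return.* If $i^+$ exists, Step 1 and Lemma 2(a) give
$$\sigma(s_i,s_{i^+})\ge\delta^2/16-4\alpha=4\alpha.$$
Assign $i$ to class $a\in\{0,1,\dots\}$ if $\sigma(s_i,s_{i^+})\in[2^{a+2}\alpha,2^{a+3}\alpha)$. Put $g_a=g(2^{a+3}\alpha)=O(a+1)$.

Fix a round $t$, and let $A$ be the set of class-$a$ indices with $s_i\le t<s_{i^+}$. We claim that $|A|\le(g_a+1)^n$. If $i<j$ both lie in $A$, then $i<j<i^+$. Hence $h^j\not\le h^i$ by the minimality of $i^+$, and $h^j(m)\le h^i(m)+g_a$ for all $m$ by Lemma 2(b).

In the spirit of the Erdős–Szekeres argument, label $j\in A$ by the vector with coordinates
$$h^j(m)-\min_{i\in A,\ i\le j}h^i(m)\ \in\ \mathbb Z\cap[0,g_a].$$
For $i<j$ in $A$, some $m$ has $h^j(m)>h^i(m)$, while the running minimum cannot increase. The labels are therefore distinct, which proves the claim.

Let $J_a$ be the size of class $a$. The claim and the additivity of the allowance give $2^{a+2}\alpha J_a\le(g_a+1)^n\sigma$. Consequently,
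$$\sum_aJ_a\le\frac{\sigma}{4\alpha}\sum_{a\ge0}\frac{(g_a+1)^n}{2^a}=O(\sigma).$$
Together with Steps 1 and 2, this proves the proposition. ∎

### 4.3 Swings over the Entire Session

**Theorem 2.** *Every optimal belief walk on $n\ge2$ types satisfies the following.*

*(a) $N_\delta([1,T])=O\big(\log H+(1+\log^*T)^{n-2}\big)$.*

*(b) If $c>0$, then $N_\delta([1,\infty))=O\big(\log H+(\log^*\frac1c)^{n-2}\big)$.*

*(c) If $n=2$, then $N_\delta([1,\infty))=O(1)$.*

**Proof of Theorem 2.** Part (a) is Proposition 2 with $\sigma\le\ln H$.

For (b), let $X$ be as in Lemma 1 and let $X'$ be an independent copy. The difference $|X-X'|$ is either $0$ or at least $c$. Hence
$$\|b_{t+1}-b_t\|_1=\frac{\mathbb E|X-p_t|}{p_t}\le\frac{\mathbb E|X-X'|}{p_t}\le\frac{2\operatorname{Var}(X)}{c\,p_t}\le\frac2c(V_{t+1}-V_t).\tag{3}$$

Put $\omega=\delta c^2/8$. Let $I_m$ be the smallest interval, possibly empty or infinite, that contains all rounds with an $(\omega,m)$-concentrated belief. Every policy gives every type a value in $[0,1/c]$. So at each such round, $V_t$ is within $\omega/c$ of the optimal value of the point mass on $m$. By (3), the walk travels at most $4\omega/c^2<\delta$ within $I_m$, and therefore makes no swing there.

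At a round outside $\bigcup_mI_m$, we have $\Pr(X\ne X')\ge1-\max_mb_t(m)\ge\omega$. Lemma 1 then gives $V_{t+1}-V_t\ge c^2\omega/2$. Since $V_t\le1/c$, there are at most $16/(\delta c^5)$ such rounds.

The endpoints of the $I_m$ divide the session into at most $2n+1$ intervals, each contained in some $I_m$ or disjoint from all of them. At most $2n$ swings cross a boundary. Applying Proposition 2 to the intervals of the second kind proves (b).

For (c), each of the two types has probability at least $\delta/2$ at one end of the first swing. One of the types attains $p_{\max}$, so $V_t\ge\frac\delta2(H-1)$ after that swing. The remaining allowance is at most $\ln(2/\delta)$. For $n=2$, the bound of Proposition 2 does not depend on $T$. ∎

## 5 Unlikely Types as Clocks

We now attain the iterated-logarithm term. We first identify curves that optimal policies can follow, and then construct one with many reversals.

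### 5.1 Expanding Routes

For $x\in\mathbb R^n$, let $[x]$ be the belief proportional to $(e^{x(m)})_m$. Differentiation gives
$$\frac{d}{du}\langle[x+ua],a'\rangle=\operatorname{Cov}_{[x+ua]}(a,a'),\qquad \big\|[x]-[x']\big\|_1\le\|x-x'\|_\infty.\tag{4}$$
If $\|a\|_\infty,\|a'\|_\infty\le\kappa$, the derivative in (4) has absolute value at most $\kappa^2$. The second derivative is $\mathbb E[(a-\mathbb Ea)^2(a'-\mathbb Ea')]$, which has absolute value at most $2\kappa^3$.

**Definition 3** (Route). A *route* with *legs* $a_1,\dots,a_L\in\mathbb R^n$ is a curve $\gamma:[0,L]\to\Delta(M)$ of the form
$$\gamma(u)=[x_0+a_1+\dots+a_{j-1}+(u-j+1)a_j]\quad\text{for }u\in[j-1,j].$$
It is *$\kappa$-expanding* if $L\le\kappa$ and, for every $j$, we have $\|a_j\|_\infty\le\kappa$ and the function $u\mapsto\langle\gamma(u),a_j\rangle$ has slope at least $1/\kappa$ throughout $[0,j]$.

A $\kappa$-expanding route remains so when $\kappa$ is increased.

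**Proposition 3.** *Let $\gamma$ be a $\kappa$-expanding route with $L\ge2$ legs, where $\kappa\ge n$ exceeds a sufficiently large absolute constant. There is an instance with $p_{\max}\le\frac12$ and $c\ge e^{-\kappa^3}$ in which every optimal or myopic walk passes within $\ell_1$-distance $1/\kappa$ of $\gamma(0),\gamma(1),\dots,\gamma(L-1)$, in this order, during its first $e^{\kappa^3}$ rounds.*

Each leg becomes a category. Later categories depend much more strongly on the type, so each one takes over as soon as it becomes favorable.

**Proof of Proposition 3.** Implied constants in this proof are absolute. For $0\le j\le L$, set
$$\varepsilon_j=\kappa^{-10(L+1-j)},\qquad\xi=\varepsilon_0,\qquad\lambda_j=\xi^{6L-2j}.$$

*The instance.* Let $q=\gamma(0)$, $K=\{1,\dots,L\}$, and
$$P(j,m)=\tfrac13\exp\Big(\lambda_j\big(a_j(m)-\langle\gamma(j-1),a_j\rangle\big)+z_{jm}\Big).$$
Choose the numbers $z_{jm}\in[0,\lambda_0]$ one at a time, so that all $nL$ exponents are at least $\lambda_0/(2nL)$ apart. This is possible because each earlier exponent excludes an interval of length $\lambda_0/(nL)$. All entries lie in $[\frac14,\frac12]$, so $c\ge\lambda_0/(8nL)\ge e^{-\kappa^3}$.

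*A priority rule.* All entries equal $\frac13+O(\kappa\lambda_L)$, so every policy gives every type the value $\frac12+O(\kappa\lambda_L)$. Thus $V^\star$ is $O(\kappa\lambda_L)$-Lipschitz. Also $\|\tau(b,k)-b\|_1=O(\kappa\lambda_L)$ and $\kappa^2\lambda_L^2\le\lambda_0$. It follows that $V^\star(\tau(b,k))=V^\star(b)+O(\lambda_0)$. By the Bellman equation, an optimal category maximizes $p_k(b)$ up to $O(\lambda_0)$, as does a myopic one.

Put $G_j(b)=\langle b-\gamma(j-1),a_j\rangle\in[-2\kappa,2\kappa]$. Then $3p_j(b)=1+\lambda_jG_j(b)+O(\lambda_0)$. So the category $k$ chosen at $b$ satisfies $\lambda_kG_k(b)\ge\lambda_iG_i(b)-O(\lambda_0)$ for all $i$. Since $\lambda_{i-1}=\xi^2\lambda_i$, comparing with $i=k-1$ and with $i>k$ yields
$$G_k(b)>-\xi\ \text{ if }k\ge2,\qquad\qquad G_i(b)<\xi\ \text{ for all }i>k.\tag{5}$$

*The invariant.* Let $u_i$ be $\lambda_i$ times the number of uses of category $i$ so far. Let $j$ be the largest category used so far, with $j=1$ initially. We show by induction that, as long as $j<L$,
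$$|u_i-1|\le\varepsilon_i\ \text{ for }i<j,\qquad u_j\le1+\varepsilon_j.\tag{6}$$
Under (6), at most $2L/\lambda_1$ rounds have passed. The current belief is therefore $b=[x_0+\sum_iu_ia_i+z]$ with $\|z\|_\infty\le2L\lambda_0/\lambda_1\le\xi$. By (4), we have the following estimate for every $i\ge0$.

**(E)** If $|u_l-1|\le\varepsilon_l$ for all $1\le l\le i$, then replacing $u_1,\dots,u_i$ by $1$ and $z$ by $0$ moves $b$ by at most $2\kappa\varepsilon_i$. It changes each of $G_1,\dots,G_L$ by at most $2\kappa^2\varepsilon_i$.

Let $v=j-1+\min\{u_j,1\}$. Estimate (E) compares $b$ with $\gamma(v)$, using $i=j-1$ if $u_j\le1$ and $i=j$ otherwise. Recall that $G_i(\gamma(\cdot))$ vanishes at $i-1$ and has slope at least $1/\kappa$ on $[0,i]$. We distinguish four cases for the next category $k$.

1. *Case $k\ge j+2$.* Here $G_k(b)\le-1/\kappa+2\kappa^2\varepsilon_j<-\xi$, contradicting (5).

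2. *Case $k\le j-2$.* If $u_j\ge\kappa^{-4}$, then $G_j(b)\ge\kappa^{-5}-2\kappa^2\varepsilon_j>\xi$. Otherwise $\gamma(v)$ is within $\kappa^{-3}$ of $\gamma(j-1)$, and $G_{j-1}(b)\ge\kappa^{-1}-\kappa^{-2}-2\kappa^2\varepsilon_j>\xi$. Both contradict (5).

3. *Case $k=j+1$.* If $u_j<1-\varepsilon_j$, then $G_k(b)\le-\varepsilon_j/\kappa+2\kappa^2\varepsilon_{j-1}<-\xi$, contradicting (5). So $u_j\ge1-\varepsilon_j$, and (6) is preserved.

4. *Case $k\in\{j-1,j\}$.* Suppose $w=u_k-1$ exceeds $\varepsilon_k/2$. By (6), $w\le\varepsilon_k$. Put $x=x_0+a_1+\dots+a_k$. No category above $k+1$ has been used, and by (4), moving along $a_{k+1}$ cannot decrease $G_{k+1}$. So (E) and Taylor's theorem give
$$G_{k+1}(b)\ge G_{k+1}([x+wa_k])-2\kappa^2\varepsilon_{k-1}\ge\frac w\kappa-\kappa^3w^2-2\kappa^2\varepsilon_{k-1}>\xi.$$
This contradicts (5). Hence $u_k\le1+\varepsilon_k/2$, and (6) is preserved because $\lambda_k\le\varepsilon_k/2$.

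The categories are thus first used in increasing order, and category $L$ is used by round $2L/\lambda_1+1\le e^{\kappa^3}$. When category $j+1$ is first chosen, Case 3 and (E) place the belief within $2\kappa\varepsilon_j\le1/\kappa$ of $\gamma(j)$. ∎

### 5.2 Adding a Clock

A concatenation of expanding routes need not be expanding. One additional type repairs this, provided that its probability decays quickly enough.

**Lemma 3.** *Fix $\nu\in(0,\frac12)$. Let $\gamma$ be a route on $n$ types that is a concatenation of $r$ pieces, each $\kappa$-expanding. There is a $\kappa'$-expanding route on $n+1$ types of the form*
$$\hat\gamma(u)=\big((1-y(u))\gamma(u),\ y(u)\big),$$
*where $y(u)\le y(0)=\nu$ and $\log^*\kappa'\le\log^*\kappa+O_\nu(r)$.*

**Proof of Lemma 3.** Start with $y(0)=\nu$, and let piece $i$ begin at parameter $w_i$. For $i=1,\dots,r$ in turn, extend every leg $a$ of piece $i$ to $\hat a=(a,-\rho_i)$, where
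$$\rho_i=\kappa+\frac{4\kappa^2}{y(w_i)}.$$
Along such a leg, $-y'=y(1-y)(\rho_i+\langle\gamma,a\rangle)$. Hence
$$y/2\le-y'\le2\rho_i\,y.\tag{7}$$

Fix a leg $a_j$ of piece $i$, and let $f(u)=\langle\gamma(u),a_j\rangle$. Then $\langle\hat\gamma,\hat a_j\rangle=(1-y)(f+\rho_i)-\rho_i$, and its slope is
$$(1-y)f'+(-y')(f+\rho_i).$$
On $[w_i,j]$, the first term is at least $1/(2\kappa)$ and the second is nonnegative. On $[0,w_i]$, the first term is at least $-\kappa^2$, and by (7) the second is at least $\frac12y(w_i)(\rho_i-\kappa)=2\kappa^2$. Therefore $\hat\gamma$ is $\kappa'$-expanding with $\kappa'=r\rho_r$.

Finally, $\rho_1=\kappa+4\kappa^2/\nu\ge9$. Each piece has at most $\kappa$ legs, so (7) gives $\rho_{i+1}\le\rho_ie^{2\kappa\rho_i}\le\exp(\exp\rho_i)$. The bound on $\log^*\kappa'$ follows. ∎

### 5.3 Nested Clocks

Each new clock allows us to rewind all the earlier ones and use them again.

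**Theorem 3.** *Fix $n\ge3$ and $\eta\in(0,\frac12)$. For all sufficiently large $T$, there is an $n$-type instance with $p_{\max}\le\frac12$ and $c\ge1/T$ in which every optimal or myopic walk makes $\Omega((\log^*T)^{n-2})$ $\eta$-reversals within $T$ rounds.*

**Proof of Theorem 3.** Put $\nu=\eta/(2n)$, and fix an integer $r\ge1$. For $d=0,\dots,n-2$, we construct a $\kappa_d$-expanding route $\gamma_d$ on $d+2$ types with $\log^*\kappa_d=O(r)$. All coordinates of $\gamma_d(0)$ will be at least $\nu^{d+1}$.

Let $\gamma_0$ be a single leg from $(1-\nu,\nu)$ to $(\nu,1-\nu)$. By (4), it is $O(1)$-expanding.

Given $\gamma_d$ with legs $a_1,\dots,a_L$, write $\kappa=\kappa_d$. The *return leg* $a=-\sum_ja_j$ leads from $\gamma_d(L)$ back to $\gamma_d(0)$. It satisfies $\|a\|_\infty\le\kappa^2$, so all probabilities along it are at least $\nu^{d+1}e^{-2\kappa^2}$. Adding a constant to $a$ does not change the beliefs, so (4) also gives
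$$\max a-\min a\ge\|\gamma_d(L)-\gamma_d(0)\|_1\ge\frac{\langle\gamma_d(L)-\gamma_d(0),a_L\rangle}{\kappa}\ge\kappa^{-2}.$$
The variance of $a$ along the return leg is thus at least $\nu^{2d+2}e^{-4\kappa^2}\kappa^{-4}$. By (4), this leg on its own is $\tilde\kappa$-expanding for some $\tilde\kappa\ge\kappa$ with $\log^*\tilde\kappa\le\log^*\kappa+O(1)$.

Concatenate $r$ copies of $\gamma_d$, each followed by the return leg. Applying Lemma 3 to these $2r$ pieces gives $\gamma_{d+1}$, with $\log^*\kappa_{d+1}\le\log^*\kappa_d+O(r)$.

The route $\gamma_{n-2}$ contains $r^{n-2}$ lifted copies of the leg $\gamma_0$, none of which is its last leg. Each copy starts with probability at least $(1-\nu)^{n-1}\ge1-\eta/2$ on type 1, and ends with at least that probability on type 2.

Apply Proposition 3, enlarging $\kappa$ if necessary so that its hypothesis holds and $1/\kappa<\eta/2$. We obtain at least $r^{n-2}$ reversals, and $\log^*(e^{\kappa^3})\le Cr$ for some $C=C(n,\eta)$. Choosing $r=\lfloor(\log^*T-1)/C\rfloor$ ensures $e^{\kappa^3}\le T$. ∎

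## 6 The Effect of Patient Users

It remains to show that the $\log H$ term is necessary. In the next construction, two likely types agree on the ranking of the categories. A rare but very patient type induces the RS to move down that ranking, and successive categories provide evidence for the two likely types in turn.

**Theorem 4.** *Fix $n\ge3$ and $\eta\in(0,\frac12)$. For every $N\ge1$, there is an $n$-type instance with $H\le1/c\le e^{O(N)}$ in which every optimal walk makes $N$ $\eta$-reversals within $e^{O(N)}$ rounds.*

**Proof of Theorem 4.** Call a positive quantity *moderate* if its logarithm is $O(N)$ in absolute value. We use unnormalized prior weights, which does not affect optimality.

*The two likely types.* Define $B$ by $e^{-B/2}=\eta/4$, and give types 1 and 2 the weights $\omega_1=1$ and $\omega_2=\eta/4$. For $j=1,\dots,N+1$ and $m=1,2$, set $P(j,m)=e^{-r_{jm}}$, where
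$$r_{jm}=\begin{cases}2B\cdot4^{j-N}&\text{if } j+m\text{ is even},\\ B\cdot4^{j-N}&\text{if } j+m\text{ is odd}.\end{cases}$$
Since $r_{j+1,m}\ge2r_{jm}$, both columns decrease in $j$ with moderate gaps. The same holds for $v_{jm}=P(j,m)/(1-P(j,m))$.

For $d\in\mathbb Z_{\ge0}^N$, let $\pi^d$ recommend category 1 for $d_1$ rounds, then category 2 for $d_2$ rounds, and so on, and finally category $N+1$ forever. Summing geometric series shows that types 1 and 2 contribute
$$F(d)=\sum_{m=1}^2\omega_m\Big(v_{1m}-\sum_{j=1}^N(v_{jm}-v_{j+1,m})E_{jm}(d)\Big),\qquad E_{jm}(d)=e^{-\sum_{i\le j}r_{im}d_i}.$$

Our target is $d_j^*=4^{N-j}$. Call the first $\sum_jd_j^*$ recommendations of $\pi^{d^*}$ the *target prefix*. The log-odds of type 1 against type 2 start at $B/2$. At the ends of the $N$ blocks of this prefix, they alternate between $-B/2$ and $B/2$. Moreover, $E_{jm}(d^*)\ge e^{-2BN}$.

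Let $\beta=\nabla F(d^*)$, whose coordinates are positive and moderate. With $\psi(x)=e^{-x}-1+x\ge0$,
$$F(d^*)+\langle\beta,d-d^*\rangle-F(d)=\sum_{m,j}\omega_m(v_{jm}-v_{j+1,m})E_{jm}(d^*)\,\psi\Big(\sum_{i\le j}r_{im}(d_i-d_i^*)\Big).$$
If $d\ne d^*$ and $j$ is the first index at which they differ, the corresponding value of $\psi$ is at least $\psi(r_{jm})$. So there is a moderate $\mu\le1$ with
$$F(d)-\langle\beta,d\rangle\le F(d^*)-\langle\beta,d^*\rangle-\mu\quad\text{for all integer }d\ne d^*.\tag{8}$$
We also require $\mu\le e^{-2BN}\min_j\big(P(j,1)-P(j+1,1)\big)$. Fix a moderate integer $T_0>\sum_jd_j^*$ such that, under any policy, types 1 and 2 contribute at most $\mu/8$ after round $T_0$. This is possible because all $r_{jm}$ are moderate.

*The patient type.* Choose a moderate $\zeta$ with
$$\zeta\big(T_0+T_0^2\|\beta\|_\infty^2\big)\le\mu/8,\qquad\zeta\le\tfrac\eta4e^{-2BN}.$$
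Give type 3 the weight $\zeta$, and set $P(j,3)=e^{-\zeta\beta_j}/(1+\zeta^2)$, where $\beta_{N+1}=0$. The patience $H$ is then moderate. Under $\pi^{d^*}$, type 3 contributes at least
$$\zeta^{-1}e^{-\zeta\langle\beta,d^*\rangle}\ge\zeta^{-1}-\langle\beta,d^*\rangle.$$

*Optimal policies start with the target prefix.* Suppose $\pi$ does not. For $j\le N$, let $d_j$ count the uses of category $j$ in its first $T_0$ rounds. Under $\pi$, type 3 contributes at most
$$\zeta T_0+\zeta^{-1}e^{-\zeta\langle\beta,d\rangle}\le\zeta^{-1}-\langle\beta,d\rangle+\mu/8.$$

Let $\pi'$ follow $\pi$ for $T_0$ rounds and then recommend $N+1$ forever. Let $W$ be the contribution of types 1 and 2 under $\pi'$. Under $\pi$, they contribute at most $W+\mu/8$. The policy $\pi^d$ lists the factors of $\pi'$ in decreasing order for both types, so it does at least as well term by term. Hence $W\le F(d)$.

If $d=d^*$, then at its first deviation from the target prefix, $\pi$ uses a larger category, because the smaller ones are exhausted. In that round alone, type 1 loses at least $\mu$, so $W\le F(d^*)-\mu$. If $d\ne d^*$, we use (8). In either case,
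$$W-\langle\beta,d\rangle\le F(d^*)-\langle\beta,d^*\rangle-\mu.$$
Adding the three contributions shows that $\pi$ is worse than $\pi^{d^*}$ by at least $3\mu/4$.

At the start and at each block end of the target prefix, the leading type has surviving weight at least $e^{-2BN}$. Each other type has at most $\eta/4$ times the leader's weight. The walk therefore makes $N$ $(\eta/2)$-reversals within $T_0$ rounds.

*Separation.* Split type 3 into $n-2$ identical types that share its weight. Take a moderate $z$ with $3zH^2\le\mu/4$ and $zT_0\le\eta/2$. As in Proposition 3, multiply each entry by a factor in $[e^{-z},1]$ so that the logarithms of all entries are at least $z/(2n(N+1))$ apart. The separator is now moderate.

The value of any policy for any type decreases by at most $z\sum_tt\,p_{\max}^{t-1}=zH^2$, and the total weight is at most 3. So optimal policies still start with the target prefix. By (4), the beliefs along that prefix move by at most $zT_0\le\eta/2$, and the walk still makes $N$ $\eta$-reversals. ∎

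Combining the two constructions with the upper bound gives the main result.

**Theorem 5.** *Fix $n\ge3$ and $\delta\in(0,2)$. Let $T$ be sufficiently large and let $2\le\bar H\le T$. Consider the optimal belief walks of $n$-type instances with patience at most $\bar H$. Each of the following quantities is*
$$\Theta\big(\log\bar H+(\log^*T)^{n-2}\big):$$

*(a) the maximum of $N_\delta([1,T])$ over all such walks;*

*(b) the maximum of $N_\delta([1,\infty))$ over those whose instance has $c\ge1/T$.*

*For myopic walks, the quantity in (a) is $\Theta((\log^*T)^{n-2})$.*

**Proof of Theorem 5.** The upper bounds follow from Theorem 2 and, for myopic walks, from Proposition 2 and Remark 1.

For the lower bounds, take $\eta=(2-\delta)/4$, so that every $\eta$-reversal is a $\delta$-swing. Theorem 3 gives $\Omega((\log^*T)^{n-2})$ in all cases, which suffices when $\bar H$ is below any fixed constant. For larger $\bar H$, apply Theorem 4 with $N=\Theta(\log\bar H)$, chosen so that the patience, the inverse separator and the number of rounds are all at most $\bar H\le T$. The larger of the two lower bounds is at least half their sum. ∎

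## 7 Discussion and Future Work

With three types and all like probabilities at most $\frac12$, an optimal RS can reverse a near-certain opinion arbitrarily many times. However, $N$ reversals then require a number of rounds that is an exponential tower of height $\Omega(N)$. This gives worst-case support to the observation in [1] that optimal walks seldom turn back. Our lower-bound instances are extreme, and a user is unlikely to stay long enough to experience their reversals.

Three questions remain open. We have not optimized the dependence on $n$ and $\delta$, and in particular we do not know whether the total length $\sum_{t<T}\|b_{t+1}-b_t\|_1$ obeys the same law. Our constructions use new categories for each reversal, so the answer for a fixed number of categories may be smaller. Finally, Theorem 2 also holds when $H$ is much larger than $T$, but we have not determined the worst case in that regime.
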